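# Sharp Small-Step Thresholds for Relaxed-Extragradient Methods for Monotone Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for small step sizes, how far the extragradient step can be relaxed without losing its rate of convergence. We first consider projection schemes with constant real coefficients, any number of explicit or implicit stages, and finite memory, applied to a mapping that is monotone and Lipschitz continuous on a Hilbert space. Such a scheme has last-iterate residual $O(n^{-1/2})$, uniformly over these mappings and over convex sets of given diameter, if and only if an explicit number $\theta$ exceeds $1/2$. If in addition its stage weights are nonnegative, the set may be unbounded, and the iterates converge weakly whenever a solution exists. We then consider Runge–Kutta steps with nonnegative nodes combined with an arbitrary nonexpansive mapping, as in the method of Ceng and Yao. Here a different criterion is necessary and sufficient for the best-iterate rate $O(n^{-1/2})$. After identical stages are merged, the weights must be nonnegative, and a number $M$ given by a finite recursion must be less than $1/2$. If a weight is negative or $M>1/2$, the method can stall at a non-solution in dimension three.

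## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection, and $N_Cx$ is the normal cone at $x\in C$. A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on its domain. We write
$$VI(C,A)=\{u\in C:\langle Au,z-u\rangle\ge0\ \ \forall z\in C\},\qquad \operatorname{res}(x)=\operatorname{dist}(0,Ax+N_Cx),$$
and $F(S)$ denotes the fixed point set of a mapping $S$.

For monotone, $k$-Lipschitz $A$, Korpelevich [10] introduced the extragradient step $x\mapsto P_C(x-\lambda AP_C(x-\lambda Ax))$. Nadezhkina and Takahashi [14] combined it with a nonexpansive mapping $S$ to find a point of $F(S)\cap VI(C,A)$. Ceng and Yao then made both projections implicit and added a viscosity term.

**Theorem 1.1** ([4, Theorem 3.1]). *Let $A:C\to H$ be monotone and $k$-Lipschitz, $S:C\to C$ nonexpansive, $f:C\to C$ a contraction, and $F(S)\cap VI(C,A)\neq\emptyset$. Starting from $x_0\in C$, let*
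$$y_n=P_C\big(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n\big),\quad t_n=P_C\big(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n\big),\tag{1.1}$$
$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nf(t_n)+\beta_nSt_n,\tag{1.2}$$
*where*
$$\alpha_n\ge0,\qquad \textstyle\sum\alpha_n<\infty,\qquad \inf\beta_n>0,\qquad \sup(\alpha_n+\beta_n)<1.\tag{1.3}$$
*If $\{\lambda_n\}$ lies in a compact subset of $(0,1/k)$, $\mu_n\in(0,1]$ and $\mu_n\to1$, then $\{x_n\}$ converges weakly to a point of $F(S)\cap VI(C,A)$.*

The condition $\mu_n\to1$ forces (1.1) back to Korpelevich's step. This leaves open which relaxations work in their own right.

Rates of convergence have likewise been obtained one method at a time. The last iterate is harder to estimate than the best iterate, particularly under constraints. After unconstrained results such as [6, 7], Cai, Oikonomou and Zheng obtained the following theorem with computer assistance.

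**Theorem 1.2** ([2]). *Let $A$ be monotone and $k$-Lipschitz in a Euclidean space, $u\in VI(C,A)$ and $0<\lambda k<1$. The extragradient iterates satisfy $\operatorname{res}(x_n)\le K\|x_0-u\|/(\lambda\sqrt n)$, where $K$ depends only on $\lambda k$.*

Separate arguments give this rate for Popov's method [15] (see [2, 8]) and for Malitsky's reflected method [11] (see [3]). General Runge–Kutta steps have been studied without projections, for instance by Tadmor [19] for linear mappings and by Ranocha [16] for nonlinear ones. Example 4.5 shows that a projection can destroy the convergence of such a step, even for a linear mapping.

We give necessary and sufficient conditions for two general classes of methods.

**Definition 1.1.** A *projection scheme* with $s$ stages and memory $L\ge0$ is an iteration
$$x_{n+1}=P_C\Big(x_n-\lambda\sum_{j=1}^s\sum_{l=0}^Lb_j^l\,Ay^j_{n-l}\Big),\qquad \sum_{j,l}b_j^l=1,$$
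with fixed real coefficients, in which each stage has one of the forms
$$y_n^i=P_C\Big(x_n-\lambda\sum_{j,l}a_{ij}^l\,Ay^j_{n-l}\Big),\qquad c_i:=\sum_{j,l}a_{ij}^l>0,\tag{P}$$
$$y_n^i=x_n+c_i(x_n-x_{n-1}),\qquad c_i\in\mathbb R.\tag{E}$$
We take $x_0\in C$ and put $x_n=y_n^i=x_0$ for $n<0$. The *weights* of the scheme are $b_j=\sum_lb_j^l$, and its *look-ahead* is
$$\theta=\sum_{j,l}b_j^l(c_j-l).$$

**Definition 1.2.** A *tableau* consists of a real matrix $a=(a_{ij})_{i,j\le s}$ with *nodes* $c_i=\sum_ja_{ij}\ge0$ and real *weights* $b_i$ with $\sum b_i=1$. It defines a step $\Phi:C\to C$ by
$$y^i=P_C\Big(x-\lambda\sum_ja_{ij}Ay^j\Big),\qquad \Phi x=P_C\Big(x-\lambda\sum_jb_jAy^j\Big).$$
Suppose that all $b_i\ge0$. Let $\gamma_1<\dots<\gamma_q$ be the distinct nodes in $[0,1)$ that carry positive weight, and put $\gamma_{q+1}=1$ and $m_j=\sum_{c_i\le\gamma_j}b_i$. The *index* of the tableau is
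$$M=\max\Big\{\sum_{j=1}^q\frac{m_j}{\gamma_j}\,r_j(r_{j+1}-r_j):\ r_{q+1}=1,\ \ \frac{\gamma_j}{\gamma_{j+1}}r_{j+1}\le r_j\le r_{j+1}\Big\},\tag{1.4}$$
with $M=0$ if $q=0$ and $M=\infty$ if $\gamma_1=0$.

When $\gamma_1>0$, homogeneity gives $M=M_q$, where $M_0=0$ and
$$M_j=\max\{M_{j-1}t^2+(m_j/\gamma_j)\,t(1-t):\ \gamma_j/\gamma_{j+1}\le t\le1\}.$$

Our results concern sufficiently small $\lambda k$. Theorem 3.1 treats $A:H\to H$. It shows that a projection scheme has a uniform last-iterate rate $n^{-1/2}$ on bounded sets exactly when $\theta>1/2$, whatever the signs of its weights. Nonnegative weights also give weak convergence and permit unbounded sets. The proof shows that every scheme is a small perturbation of the first implicit step in (1.1), with $\mu=1-\theta$. This extends the comparison with the proximal point method made in [13].

Theorem 3.2 treats (1.2) with $t_n=\Phi x_n$ and $A:C\to H$. There the threshold is $M=1/2$. The criterion is strictly more demanding, so a step can solve every variational inequality covered by Theorem 3.1 and still fail in (1.2).

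## 2. Preliminaries

We use repeatedly that $z-P_Cz\in N_C(P_Cz)$. If $t=P_C(x-g)$ and $u\in C$, this gives
$$\|t-u\|^2\le\|x-u\|^2-\|x-t\|^2-2\langle g,t-u\rangle,\tag{2.1}$$
with equality when $C$ is a cone and $u=0$. If $A$ is monotone and $u\in VI(C,A)$, then $u=P_C(u-tAu)$ for all $t\ge0$, and $\langle Az,z-u\rangle\ge0$ for all $z\in C$.

**Lemma 2.1** ([1, 17]). *Let $A:C\to H$ be monotone and Lipschitz.*

(i) *The operator $A+N_C$ is maximal monotone. In particular, if $z_n\in C$, $z_n\rightharpoonup z$ and $\operatorname{res}(z_n)\to0$, then $z\in VI(C,A)$. If $C$ is bounded, then $VI(C,A)\ne\emptyset$.*

(ii) (Opial) *Let $\emptyset\ne Z\subset H$. If $\lim\|z_n-u\|$ exists for each $u\in Z$ and all weak cluster points of $\{z_n\}$ lie in $Z$, then $\{z_n\}$ converges weakly to a point of $Z$.*

The monotonicity statements in the next lemma are classical; see [5].

**Lemma 2.2.** *Let $x\in C$, $g\in H$, $\pi(t)=P_C(x-tg)$ and $r(t)=\|x-\pi(t)\|$. If $0<t<t'$, then $(t/t')r(t')\le r(t)\le r(t')$ and*
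$$0\le\langle g,\pi(t)-\pi(t')\rangle\le\frac{r(t)}t\big(r(t')-r(t)\big).$$

*Proof.* Write $r=r(t)$ and $r'=r(t')$. The projection inequality at $\pi(t)$ gives
$$t\langle g,\pi(t)-\pi(t')\rangle\le\langle\pi(t)-x,\pi(t')-\pi(t)\rangle\le r(r'-r).$$
Exchanging $t$ and $t'$ gives $t'\langle g,\pi(t)-\pi(t')\rangle\ge r'(r'-r)$. Hence $(r'/t'-r/t)(r'-r)\le0$, and all the assertions follow. ∎

The following lemma says that a monotone Lipschitz mapping is nearly affine wherever its monotonicity inequality is nearly tight. It is an analogue of Zarantonello's inequality for nonexpansive mappings [22].

**Lemma 2.3.** *Let $G:H\to H$ be monotone and $\varepsilon$-Lipschitz, and put $\delta(z,z')=\langle Gz-Gz',z-z'\rangle$.*

(i) *For $0\le t\le1$,*
$$\|G((1-t)z_0+tz_1)-(1-t)Gz_0-tGz_1\|^2\le\varepsilon\,\delta(z_0,z_1).$$

(ii) *For all $z_0,z_1,z_2$,*
$$\|Gz_2-2Gz_1+Gz_0\|^2\le68\varepsilon^2\|z_2-2z_1+z_0\|^2+32\varepsilon\big(\delta(z_0,z_1)+\delta(z_1,z_2)\big).$$

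*Proof.* (i) Put $z=(1-t)z_0+tz_1$ and $g=(1-t)Gz_0+tGz_1$. For every $h\in H$,
$$0\le(1-t)\delta(z+h,z_0)+t\,\delta(z+h,z_1)=\langle G(z+h)-g,h\rangle+t(1-t)\delta(z_0,z_1).$$
The right side is at most $\langle Gz-g,h\rangle+\varepsilon\|h\|^2+\delta(z_0,z_1)/4$. Take $h=(g-Gz)/(2\varepsilon)$.

(ii) Let $e=Gz_2-2Gz_1+Gz_0$ and $w=z_2-2z_1+z_0$. Part (i), at the midpoint of $z_0$ and $z_2$, gives $\|e\|^2\le2\varepsilon^2\|w\|^2+8\varepsilon\,\delta(z_0,z_2)$. Now use
$$\delta(z_0,z_2)=2\delta(z_0,z_1)+2\delta(z_1,z_2)-\langle e,w\rangle$$
and $8\varepsilon\|e\|\|w\|\le\frac12\|e\|^2+32\varepsilon^2\|w\|^2$. ∎

## 3. Convergence Theorems

We begin with the variational inequality alone.

**Theorem 3.1.** *Fix a projection scheme with look-ahead $\theta$.*

(a) *Suppose $\theta>1/2$. There are $\varepsilon_0,K>0$, depending only on the scheme, such that the following hold whenever $A:H\to H$ is monotone and $k$-Lipschitz and $0<\lambda k\le\varepsilon_0$.*

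(i) *If $C$ is bounded, then*
$$\operatorname{res}(x_n)\le\frac{K\operatorname{diam}C}{\lambda\sqrt n}\qquad\forall n\ge1.\tag{3.1}$$

(ii) *If the weights are nonnegative and $VI(C,A)\ne\emptyset$, then $\{x_n\}$ and all $\{y_n^i\}$ converge weakly to the same point of $VI(C,A)$. Moreover, (3.1) holds with $\operatorname{dist}(x_0,VI(C,A))$ in place of $\operatorname{diam}C$, and $\sqrt n\operatorname{res}(x_n)\to0$.*

(b) *Suppose $\theta\le1/2$. For all $\lambda,k,K>0$, the bound (3.1) fails for some skew linear $A$ with $\|A\|\le k$ and some $x_0$ in a disc $C\subset\mathbb R^2$. If $\theta<1/2$, there are also unbounded orbits with such an $A$ and $C=\mathbb R^2$.*

**Remark 3.1.** As in [4], implicit stages are uniquely determined by Banach's principle when $\lambda k$ is small. The same holds in Definition 1.2.

*Proof of Theorem 3.1.* Steps 1–7 prove (a), and Step 8 proves (b). Put $G=\lambda A$ and $\varepsilon=\lambda k\le\varepsilon_0\le1$. The positive constants $K,\kappa$ and the constants in $O(\cdot)$ depend only on the scheme and may change from line to line. We decrease $\varepsilon_0$ finitely many times.

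Fix $u\in VI(C,A)$ and write
$$r_n=\|x_n-u\|,\quad v_n=x_{n+1}-x_n,\quad w_n=v_{n+1}-v_n,\quad g_n=Gx_n,\quad e_n=g_{n+1}-g_n,$$
$$\bar g_n=\sum_{j,l}b_j^lGy^j_{n-l},\qquad p_{n+1}=-v_n-\bar g_n\in N_Cx_{n+1},\qquad h_n=g_n+p_n.$$
Then $\|e_n\|\le\varepsilon\|v_n\|$, and $\lambda\operatorname{res}(x_n)\le\|h_n\|$ for $n\ge1$.

**Step 1.** *For all $n\ge0$,*
$$\|v_n\|+\|h_{n+1}\|+\max_i\|y_n^i-x_n\|\le Kr_0(1+K\varepsilon)^n.\tag{3.2}$$

Let $\nu_n=\max_{m\le n}\|v_m\|$ and $\sigma_n=\nu_n+\max_{m\le n,\,i}\|y^i_m-x_m\|$. Each $Gy^j_{n-l}$ is within $K\varepsilon\sigma_n$ of $g_n$. A stage of type (P) is therefore within $K\varepsilon\sigma_n$ of $P_C(x_n-c_i\bar g_n)$. By Lemma 2.2, the latter point is within $\max(1,c_i)\|v_n\|$ of $x_n$. A stage of type (E) is within $|c_i|\nu_n$ of $x_n$.

Thus $\sigma_n\le K\nu_n+K\varepsilon\sigma_n$, which gives $\sigma_n\le K\nu_n$ and $\|h_{n+1}\|\le K\nu_n$. Since $P_C$ is nonexpansive,
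$$\|v_{n+1}\|\le\|v_n\|+\|\bar g_{n+1}-\bar g_n\|\le\nu_n+K\varepsilon\nu_{n+1},$$
so $\nu_{n+1}\le(1+K\varepsilon)\nu_n$. Finally, $r_1\le r_0+\|\bar g_0-Gu\|\le2r_0+K\varepsilon\nu_0$ gives $\nu_0\le Kr_0$.

**Step 2.** *The scheme is a perturbed implicit step, in the sense of (3.5) below.*

For a stage of type (P) put $\zeta_i=c_i^{-1}\sum_{j,l}a_{ij}^l(c_j-l)-\theta$, and otherwise put $\zeta_i=0$. Fix an integer
$$T\ge L+4+6|1-\theta|+\max_i|c_i|+\max_i|\zeta_i|.$$
Consider the nonnegative quantities
$$\delta_n=\langle e_n,v_n\rangle,\qquad D_n^\tau=\langle p_n,x_n-x_{n+\tau}\rangle,\qquad \rho_n^2=\sum_i\|y_n^i-x_n-c_iv_n\|^2,$$
$$d_n=\delta_n+\|w_n\|^2+\sum_{|\tau|\le T}D_n^\tau,\qquad \chi_n^2=\sum_{|m-n|\le W}d_m,\qquad \eta_n^2=\sum_{|m-n|\le W}(d_m+\rho_m^2).$$
Each local estimate below involves a bounded number of neighbouring indices, and only finitely many such estimates are used. We fix $W$ large enough for all of them, and then $n_0$ so large that all indices involved are positive for $n\ge n_0$. Both numbers depend only on the scheme. From now on $n\ge n_0$.

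Extend $x_n$, $g_n$ and $p_n$ to real indices by piecewise linear interpolation. By Lemma 2.3(ii), $e_{n+m}=e_n+O(\sqrt\varepsilon\,\eta_n)$ for each fixed integer $m$. Together with Lemma 2.3(i), this gives, for each fixed real $t$,
$$x_{n+t}=x_n+tv_n+O(\chi_n),\qquad Gx_{n+t}=g_n+te_n+O(\sqrt\varepsilon\,\eta_n).\tag{3.3}$$
Since $y^j_{n-l}=x_{n+c_j-l}+O(\eta_n)$, it follows that
$$Gy^j_{n-l}=g_n+(c_j-l)e_n+O(\sqrt\varepsilon\,\eta_n).\tag{3.4}$$
Summing with the coefficients $b_j^l$, we obtain
$$-v_n-p_{n+1}=\bar g_n=g_n+\theta e_n+\xi_n,\qquad \xi_n=O(\sqrt\varepsilon\,\eta_n).\tag{3.5}$$
Taking differences gives
$$p_{n+2}-p_{n+1}=-w_n-e_n+O(\sqrt\varepsilon\,\eta_n).\tag{3.6}$$

**Step 3.** *For all $j$ and $0\le l\le L$,*
$$\rho_n^2=O(\chi_n^2+\varepsilon\eta_n^2),\qquad \langle p_{n+1},x_{n+1}-y^j_{n-l}\rangle=O(\eta_n^2+\eta_n\|v_n\|).\tag{3.7}$$

Let $y=y_n^i=P_Cz$ be a stage of type (P), where $z$ is the argument in (P). Put $\tilde x=x_{n+c_i}\in C$ and $\tilde p=p_{n+1+\zeta_i}$. By (3.3)–(3.6),
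$$z=x_n+c_iv_n+c_i(p_{n+1}-\zeta_ie_n)+O(\sqrt\varepsilon\,\eta_n)=\tilde x+c_i\tilde p+O(\chi_n+\sqrt\varepsilon\,\eta_n).$$
The inequality $\langle z-y,\tilde x-y\rangle\le0$ becomes
$$\|\tilde x-y\|^2+c_i\langle\tilde p,\tilde x-y\rangle\le K(\chi_n+\sqrt\varepsilon\,\eta_n)\|\tilde x-y\|.$$
The vector $\tilde p$ is a convex combination of two vectors $p_m$. Since $y\in C$, each of them satisfies
$$\langle p_m,\tilde x-y\rangle\ge-\langle p_m,x_m-\tilde x\rangle\ge-\chi_n^2,$$
by the choice of $T$. As $c_i>0$, we conclude that
$$\|\tilde x-y\|^2+|\langle\tilde p,\tilde x-y\rangle|=O(\chi_n^2+\varepsilon\eta_n^2).\tag{3.8}$$
This bounds the contribution of the stage to $\rho_n^2$.

Next apply (3.8) to $y=y^j_{n-l}$, with its own $\tilde x$ and $\tilde p$, and write
$$\langle p_{n+1},x_{n+1}-y\rangle=\langle p_{n+1},x_{n+1}-\tilde x\rangle+\langle\tilde p,\tilde x-y\rangle+\langle p_{n+1}-\tilde p,\tilde x-y\rangle.$$
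The first two terms are $O(\eta_n^2)$, and $p_{n+1}-\tilde p=O(\|v_n\|+\eta_n)$ by (3.6). This proves the second estimate for type (P).

For type (E) we have $y_n^i-x_n-c_iv_n=-c_iw_{n-1}$, and the inner product in (3.7) is a linear combination of two of the numbers $D_{n+1}^\tau$. So (3.7) holds in this case too.

**Step 4.** *There is a sequence $B_n=O(\eta_n^2+\eta_n\|v_n\|)$ such that $\Theta_n=\|v_n\|^2+B_n$ satisfies*
$$\Theta_{n+1}\le\Theta_n-\kappa\eta_n^2.\tag{3.9}$$

We combine normal cone inequalities at several time lags, in the spirit of the multipliers of Zames and Falb [21]. For real sequences write $U\preceq V$ if
$$U_n\le V_n+B_n-B_{n+1}+O(\sqrt\varepsilon\,\eta_n^2)\quad\text{for some }B_n=O(\eta_n^2+\eta_n\|v_n\|).$$
Write $U\approx V$ if $U\preceq V\preceq U$. A sequence of size $O(\eta_n^2+\eta_n\|v_n\|)$ is equivalent in this sense to each of its fixed shifts. Put
$$X_n=-\langle e_n,w_n\rangle,\qquad Q_n^\tau=\langle w_n,w_{n+\tau}\rangle,\qquad E=D^1+D^{-1}.$$
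Then $\pm Q^\tau\preceq Q^0$.

By (3.5),
$$p_{n+2}-p_{n+1}+w_n+e_{n+1}=(1-\theta)(e_{n+1}-e_n)-(\xi_{n+1}-\xi_n).$$
Take the inner product with $v_{n+1}$ and use the identities
$$\langle p_{n+2}-p_{n+1},v_{n+1}\rangle=D^{-1}_{n+2}+D^1_{n+1},\qquad \langle e_{n+1}-e_n,v_{n+1}\rangle=\delta_{n+1}-\delta_n+X_n,$$
$$\langle\xi_{n+1}-\xi_n,v_{n+1}\rangle=\langle\xi_{n+1},v_{n+1}\rangle-\langle\xi_n,v_n\rangle-\langle\xi_n,w_n\rangle\approx0.$$
The result is
$$\tfrac12\big(\|v_{n+1}\|^2-\|v_n\|^2\big)+\tfrac12Q^0+E+\delta\approx(1-\theta)X.\tag{3.10}$$

We now bound $X$ from both sides. Take the inner product of (3.6) with $w_{n+\tau}$. We have
$$\langle p_n,w_{n+m}\rangle=-(D_n^{m+2}-2D_n^{m+1}+D_n^m),\qquad -\langle e_n,w_{n+\tau}\rangle\approx X_{n+\tau}\approx X_n.$$
Therefore
$$D^{\tau+1}-3D^\tau+3D^{\tau-1}-D^{\tau-2}\approx X-Q^\tau\qquad(2-T\le\tau\le T-1).\tag{3.11}$$
Since $D^0=0$, the cases $\tau=0$ and $\tau=-1$ give
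$$0\le D^{-3}\approx3D^1+6D^{-1}-4X+3Q^0+Q^{-1}.$$
Hence
$$X\preceq Q^0+\tfrac32E.\tag{3.12}$$
Solving (3.11) in the forward direction gives
$$0\le D^T\approx\binom{T+1}2D^1+\binom T2D^{-1}+\binom{T+1}3X-\sum_{\tau=1}^{T-1}\binom{T+1-\tau}2Q^\tau.$$
On the other hand,
$$0\le\frac12\sum_{m=1}^T\|w_n+\dots+w_{n+m-1}\|^2\approx\frac12\binom{T+1}2Q^0+\sum_{\tau=1}^{T-1}\binom{T+1-\tau}2Q^\tau.$$
Adding the last two relations, we obtain
$$-X\preceq\frac3{T-1}\Big(E+\frac12Q^0\Big).\tag{3.13}$$

If $1/2<\theta\le1$, insert (3.12) in (3.10). If $\theta>1$, insert (3.13) and use $3(\theta-1)/(T-1)\le1/2$. In both cases,
$$\|v_{n+1}\|^2-\|v_n\|^2+\kappa(Q^0+E+\delta)\preceq0.\tag{3.14}$$

By (3.11), each $D^\tau$ with $|\tau|\le T$ is equivalent to a linear combination of $D^{\pm1}$, $X$ and the $Q^m$. So (3.12) and (3.13) give $d\preceq K(Q^0+E+\delta)$. Moreover,
$$\chi^2\approx(2W+1)d,\qquad \eta^2\approx(2W+1)(d+\rho^2),$$
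and the telescoping terms in these two relations are $O(\eta_n^2)$ with the same $W$. By (3.7), it follows that $\eta^2\preceq K(Q^0+E+\delta)$.

Thus (3.14) holds with $\eta^2$ in place of $Q^0+E+\delta$. For small $\varepsilon_0$ the error $O(\sqrt\varepsilon\,\eta_n^2)$ is absorbed, which proves (3.9).

**Step 5.** *For $n\ge n_0$,*
$$\kappa(\|v_n\|^2+\eta_n^2)\le\Theta_n\le K(\|v_n\|^2+\eta_n^2),\qquad \sum_{m\ge n}\eta_m^2\le K\Theta_n,\qquad \Theta_n\le Kr_0^2.\tag{3.15}$$

The upper bound in the first relation is immediate. We also have $\Theta_n\ge\frac12\|v_n\|^2-K_1\eta_n^2$, with $K_1$ depending only on the scheme.

Suppose that some $\Theta_n$ is negative. Then (3.9) gives $|\Theta_{m+1}|\ge(1+\kappa/K_1)|\Theta_m|$ for all $m\ge n$. However, $D_m^\tau\le\langle p_m-p_{m+\tau},x_m-x_{m+\tau}\rangle$ and $p_m=h_m-g_m$, so Step 1 gives
$$|\Theta_m|\le Kr_0^2(1+K\varepsilon)^{2m}.$$
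For small $\varepsilon_0$ this is a contradiction. Hence $\Theta_n\ge0$ for all $n\ge n_0$.

Summing (3.9) now gives $\sum_{m\ge n}\eta_m^2\le K\Theta_n$. Consequently $\|v_n\|^2\le2\Theta_n+2K_1\eta_n^2\le K\Theta_n$. Finally, $\Theta_n\le\Theta_{n_0}\le Kr_0^2$.

By (3.5) and (3.15), $\|h_{n+1}\|^2\le K\Theta_n$. Step 1 handles the indices up to $n_0$. To prove the rates, it is therefore enough to bound $n\Theta_n$.

**Step 6.** *Assertion (a)(ii) holds.*

Put $\phi(z)=\langle Gz,z-u\rangle$ and $\psi(z)=\langle Gu,z-u\rangle$. Then $\phi\ge\psi$ on $H$, and $\psi\ge0$ on $C$. By (2.1),
$$r_{n+1}^2-r_n^2+\|v_n\|^2\le-2\langle\bar g_n,x_{n+1}-u\rangle.\tag{3.16}$$
For $y=y^j_{n-l}$, Step 2 gives
$$Gy=-v_n-p_{n+1}+O(\varepsilon\|v_n\|+\eta_n),\qquad x_{n+1}-y=(1+l-c_j)v_n+O(\eta_n).$$
Using (3.7), we deduce
$$\langle Gy,x_{n+1}-y\rangle=(c_j-l-1)\|v_n\|^2+O(\varepsilon\|v_n\|^2+\eta_n\|v_n\|+\eta_n^2).\tag{3.17}$$
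Substitute this in (3.16). The leading coefficient of $\|v_n\|^2$ on the left becomes $2\theta-1>0$. By Young's inequality and (3.15),
$$r_{n+1}^2-r_n^2+\kappa\Theta_n\le-2\sum_{j,l}b_j^l\phi(y^j_{n-l})+K\eta_n^2.\tag{3.18}$$

Put $Z_n=\sqrt{\Theta_n}\,(r_n+\sqrt{\Theta_n})$. For $|m-n|\le1$,
$$0\le\psi(x_m)\le\phi(x_m)\le\langle h_m,x_m-u\rangle=O(Z_n).\tag{3.19}$$
For $y=y^j_{n-l}$, relations (3.17) and (3.19) give
$$\phi(y)=\phi(x_{n+1})+\langle Gy-g_{n+1},x_{n+1}-u\rangle-\langle Gy,x_{n+1}-y\rangle=O(Z_n).$$

Sum (3.18) over $N\le n<N'$. Replacing each $\phi(y^j_{n-l})$ by $\phi(y^j_n)$ changes the sum by $O(Z_N+Z_{N'})$, and leaves $\phi(y_n^j)$ with the weight $b_j\ge0$. For type (P) we have $\phi(y_n^j)\ge0$. For type (E),
$$\phi(y_n^j)\ge\psi(y_n^j)\ge c_j\big(\psi(x_n)-\psi(x_{n-1})\big),$$
and the right side telescopes. By (3.15) and (3.19), therefore,
$$r_{N'}^2+\kappa\sum_{n=N}^{N'-1}\Theta_n\le r_N^2+K\sqrt{\Theta_N}\,\big(r_N+r_{N'}+\sqrt{\Theta_N}\big).\tag{3.20}$$

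Taking $N=n_0$ gives $\sup r_n\le Kr_0$ and $\sum\Theta_n\le Kr_0^2$. Since $\Theta_n$ is nonincreasing, $n\Theta_n\le Kr_0^2$ and $n\Theta_n\to0$. This proves the rates.

Letting $N'\to\infty$ and then $N\to\infty$ in (3.20) shows that $\lim r_n$ exists. The solution $u$ was arbitrary, so Lemma 2.1 gives weak convergence. Finally, $y_n^i-x_n\to0$ by (3.15).

**Step 7.** *Assertion (a)(i) holds.*

Let $\Delta=\operatorname{diam}C$, which we may assume positive. By (3.5),
$$\langle\bar g_n,x_{n+1}-u\rangle=(1-\theta)\phi(x_n)+\theta\phi(x_{n+1})+(1-\theta)\langle g_n,v_n\rangle+O(\Delta\eta_n),$$
$$\langle g_n,v_n\rangle=-\|v_n\|^2-D^{-1}_{n+1}-\theta\delta_n-\langle\xi_n,v_n\rangle.$$
Since $\phi(x_n)\ge0$ and $2\theta-1>0$, inequality (3.16) yields
$$r_{n+1}^2-r_n^2+\kappa\Theta_n\le2\theta\big(\phi(x_n)-\phi(x_{n+1})\big)+K\eta_n^2+K\Delta\eta_n.$$
Sum over $N\le n<2N$, and use (3.15), (3.19) and the Cauchy–Schwarz inequality:
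$$N\Theta_{2N}\le K\Delta^2+K\Delta\sqrt{N\Theta_N}.$$
For $N=2^jn_0$, the numbers $z_j=N\Theta_N/\Delta^2$ satisfy $z_0\le K$ and $z_{j+1}\le K+K\sqrt{z_j}$. They are therefore bounded by a constant of the scheme. Monotonicity of $\Theta_n$ gives $n\Theta_n\le K\Delta^2$ for all $n\ge n_0$.

**Step 8.** *Assertion (b) holds.*

We use slow rotations, the usual source of lower bounds (compare [6]). Let $H=\mathbb C$ and $Gz=i\omega z$ with $\omega>0$ small, and first take $C=H$. The scheme is then a linear recursion for the state formed by $x_n$, $x_{n-1}$ and the stored stages. Its matrix is analytic in $\omega$.

At $\omega=0$ this matrix has the simple eigenvalue $1$, with the initial state as an eigenvector, and all its other eigenvalues vanish. Let $z$ be the eigenvalue near $1$ for small $\omega$. Uniformly in $n$, both $x_n$ and $y_n^j$ equal
$$x_0\big(z^n+O(\omega)\max(1,|z|^n)\big).$$
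Along the eigenvector, $y^j_{n-l}=(1-i(c_j-l)\omega+O(\omega^2))x_n$. Hence $z=1-i\omega-\theta\omega^2+O(\omega^3)$. Since $|z|^2$ is even in $\omega$,
$$|z|^2=1+(1-2\theta)\omega^2+O(\omega^4).$$

If $\theta<1/2$, the orbit of any $x_0\ne0$ is unbounded. If $\theta\le1/2$, take $N=\lceil\omega^{-3}\rceil$ and $x_0=\min(1,|z|^{-N})$. For small $\omega$, all points up to time $N$ lie in the interior of the disc of radius $2$, and $|x_N|\ge1/2$. They are therefore also the iterates for that disc, and
$$\sqrt N\,\lambda\operatorname{res}(x_N)\ge\tfrac12\omega^{-1/2}\to\infty\qquad(\omega\to0).$$
This finishes the proof. ∎

We turn to the common element problem. Following [9], call a tableau *reducible* if its stages can be partitioned into fewer than $s$ blocks so that $a$ preserves the space of vectors that are constant on each block. The stages in a block then coincide for every problem, by Picard iteration, and can be merged without changing $\Phi$. So nothing is lost by considering irreducible tableaux. Put
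$$\varrho(x)=\|x-P_C(x-\lambda Ax)\|.$$

**Theorem 3.2.** *Fix an irreducible tableau. Consider (1.2) with $t_n=\Phi x_n$, parameters satisfying (1.3), and $A,S,f$ as in Theorem 1.1.*

(a) *Suppose that all $b_i\ge0$ and $M<1/2$. There are $\varepsilon_0,K>0$, depending only on the tableau, such that $\{x_n\}$ converges weakly to a point of $F(S)\cap VI(C,A)$ whenever $0<\lambda k\le\varepsilon_0$. If also $\alpha_n=0$ and $\beta_n=1/2$, then*
$$\min_{m<n}\varrho(x_m)\le\frac{K\operatorname{dist}(x_0,F(S)\cap VI(C,A))}{\sqrt n}\qquad\forall n\ge1.\tag{3.21}$$

(b) *Suppose that some $b_i<0$, or that all $b_i\ge0$ and $M>1/2$. For every $\varepsilon>0$ there is a problem of dimension at most three, with $\lambda k\le\varepsilon$, on which $x_n=x_0\notin VI(C,A)$ for all $n$.*

(c) *If all $b_i\ge0$ and $M=1/2$, no choice of $\varepsilon_0$ and $K$ makes (3.21) valid for all problems.*

*Proof.* Again put $G=\lambda A$ and $\varepsilon=\lambda k$. Irreducibility is used only in Step 4.

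**Step 1.** *Under the hypotheses of (a), for $x\in C$ and $u\in VI(C,A)$,*
$$\|\Phi x-u\|^2\le\|x-u\|^2-\big(\tfrac12-M\big)\|x-\Phi x\|^2,\qquad \varrho(x)\le2\|x-\Phi x\|.\tag{3.22}$$

Let $g=\sum b_jGy^j$, $\pi(t)=P_C(x-tg)$ and $r=\|x-\Phi x\|$. Then $\pi(1)=\Phi x$, and
$$\|y^i-\pi(c_i)\|\le K\varepsilon\max_j\|y^j-x\|,\qquad \|\pi(c_i)-x\|\le\max(1,c_i)\,r.$$
For small $\varepsilon$ it follows that
$$\|y^i-x\|\le Kr,\qquad \|y^i-\pi(c_i)\|+\|Gy^i-g\|+\|Gx-g\|\le K\varepsilon r.$$
In particular, $\varrho(x)\le2r$.

If $b_i>0$, then $c_i>0$, because $M$ is finite. The projection inequality at $y^i$, tested with $\pi(c_i)$, gives $c_i\langle g,y^i-\pi(c_i)\rangle\le K\varepsilon r^2$. Since $\langle Gy^i,y^i-u\rangle\ge0$, we obtain
$$\langle g,u-\Phi x\rangle\le\sum_ib_i\langle Gy^i,y^i-\Phi x\rangle\le\sum_ib_i\langle g,\pi(c_i)-\pi(1)\rangle+K\varepsilon r^2.$$
By Lemma 2.2, the terms with $c_i\ge1$ are nonpositive, and the others add up to
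$$\sum_{j=1}^qm_j\langle g,\pi(\gamma_j)-\pi(\gamma_{j+1})\rangle\le Mr^2.$$
Now (2.1) gives (3.22) once $2K\varepsilon\le\frac12-M$. Here $K$ depends only on $s$, an upper bound for the $|a_{ij}|$, and a lower bound for the nodes of positive weight.

**Step 2.** *Assertion (a) holds.*

Given (3.22), the argument is that of [4, 14]. For $u\in F(S)\cap VI(C,A)$,
$$\|x_{n+1}-u\|\le\|x_n-u\|+\alpha_n\|f(u)-u\|,$$
so $\lim\|x_n-u\|$ exists. Also,
$$\begin{aligned}\|x_{n+1}-u\|^2\le{}&\|x_n-u\|^2+\alpha_n\|f(t_n)-u\|^2\\&-\beta_n\big(\tfrac12-M\big)\|x_n-t_n\|^2-\beta_n(1-\alpha_n-\beta_n)\|x_n-St_n\|^2.\end{aligned}$$
Summation gives $x_n-t_n\to0$ and $x_n-St_n\to0$. When $\alpha_n=0$ and $\beta_n=1/2$, it also gives (3.21).

It follows that $x_n-Sx_n\to0$ and $\varrho(x_n)\to0$. The points $z_n=P_C(x_n-\lambda Ax_n)$ satisfy $z_n-x_n\to0$ and $\operatorname{res}(z_n)\le(k+1/\lambda)\varrho(x_n)$. Lemma 2.1 and the demiclosedness of $I-S$ (see [1]) now give weak convergence.

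**Step 3.** *Let all $b_i\ge0$, $M\ge1/2$ and $\gamma>0$. There are a closed convex cone $C\subset\mathbb R^3$, a skew linear $G$ of arbitrarily small norm, and $x\in C$ with $\|x\|\ge1$, such that*
$$\varrho(x)\ge\tfrac12,\qquad \|\Phi x\|^2\ge\|x\|^2-\gamma.\tag{3.23}$$
*If $M>1/2$, we can moreover arrange that $\|\Phi x\|>\|x\|$.*

Suppose first that $M<\infty$, and let $r_1,\dots,r_{q+1}$ attain (1.4). Define $\varphi$ on $[0,1]$ by $\varphi(0)=0$, with slope $r_1/\gamma_1$ on $[0,r_1]$ and slope $r_j/\gamma_j$ on $[r_j,r_{j+1}]$. The constraints in (1.4) make $\varphi$ concave, with all slopes at least $1$. If $M=\infty$, take $\varphi(\xi)=\xi/m_1$ instead.

Let $\xi(t)$ minimize $\xi^2-2t\varphi(\xi)$ on $[0,1]$. Then $\xi(0)=0$ and $\xi(t)=1$ for $t\ge1$. In the finite case, $\xi(\gamma_j)=r_j$. Thus
$$M':=\sum_ib_i\big(\varphi(1)-\varphi(\xi(c_i))\big)$$
equals $M$ in the finite case, and is at least $1$ otherwise.

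For $h>0$ put
$$C_h=\{(\xi,\zeta):0\le\xi\le1,\ 0\le\zeta\le\varphi(\xi)/h\},\qquad g=(0,-h),\qquad \pi(t)=P_{C_h}(-tg).$$
For $t>0$ and large $h$, we have $\pi(t)=(\xi,\varphi(\xi)/h)$, where $\xi$ minimizes $\xi^2-2t\varphi(\xi)+\varphi(\xi)^2/h^2$. Therefore, as $h\to\infty$,
$$\|\pi(1)\|\to1,\qquad \sum_ib_i\langle g,\pi(c_i)-\pi(1)\rangle\to M'.\tag{3.24}$$

We now homogenize, as in self-dual embeddings [20]. For $R>0$ let
$$C=\{t(z,R):z\in C_h,\ t\ge0\},\qquad G(z,\tau)=R^{-1}\big(\tau g,\,-\langle g,z\rangle\big),\qquad x=(0,R).$$
The mapping $G$ is skew, $\|G\|=h/R$, and $0\in VI(C,A)$. Equality holds in (2.1) and $\langle Gy^i,y^i\rangle=0$, so
$$\|\Phi x\|^2-\|x\|^2=-\|x-\Phi x\|^2+2\sum_ib_i\langle Gy^i,y^i-\Phi x\rangle.\tag{3.25}$$

Fix $h$ and let $R\to\infty$. The vectors $y^i-x$ stay bounded, so $Gy^i\to Gx=(g,0)$. The sets $C-x$ converge to $C_h\times\mathbb R$ on bounded regions, and hence their projections converge. Thus
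$$y^i-x\to(\pi(c_i),0),\qquad \Phi x-x\to(\pi(1),0),\qquad \varrho(x)\to\|\pi(1)\|.$$
By (3.24), choosing first $h$ and then $R$ large makes (3.25) arbitrarily close to $2M'-1$, and $\varrho(x)$ arbitrarily close to $1$. This proves the claim.

**Step 4.** *If some $b_i<0$, there are a planar problem with arbitrarily small $\lambda k$, a point $x\in C\setminus VI(C,A)$ and $u\in VI(C,A)$ such that $\|\Phi x-u\|>\|x-u\|$.*

We first separate the stages, adapting an idea of [9]. Fix a small $\varepsilon$. Consider smooth functions $F:\mathbb R\to\mathbb R$ whose derivative takes values in a compact subset of $(0,\varepsilon)$. The system $y=-aF(y)$, with $F$ acting componentwise, has a unique solution in $\mathbb R^s$. Choose $F$ so that $y$ has as many distinct entries as possible. Group equal entries into blocks, and let $V$ be the space of vectors constant on these blocks.

For a block $J$, choose a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ near the value of $y$ on $J$ and $0$ near its other values. For small $\tau>0$, the solution $y'$ for $F+\tau\chi$ satisfies $y'-y=O(\tau)$. By maximality it has the same blocks. Hence
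$$\tau^{-1}\big((F+\tau\chi)(y')-F(y)\big)=\mathbf 1_J+O(\varepsilon)$$
belongs to $V$, and so does its image $\tau^{-1}(y-y')$ under $a$. For small $\varepsilon$ these vectors span $V$ as $J$ varies. Thus $aV\subset V$, and irreducibility shows that all entries of $y$ are distinct.

Now let $\chi$ correspond to a stage $i$ with $b_i<0$, and put
$$C=\mathbb R\times(-\infty,1],\qquad G(\xi,\zeta)=\big(F(\xi),\ \tau\chi(\xi)^2\max(1+\zeta,0)\big),\qquad x=(0,0).$$
If $4\tau\sup(\chi')^2\le\inf F'$, the symmetric part of the Jacobian is positive semidefinite on $C$ away from the line $\zeta=-1$. So $G$ is monotone on $C$, and it is $\varepsilon$-Lipschitz for small $\tau$.

The first coordinates of the stages are the entries of $y$. The second coordinate of $\Phi x$ is therefore $-b_i\tau(1+O(\tau))>0$. In particular $\Phi x\ne x$. Solutions are fixed by $\Phi$ because the nodes are nonnegative, so $x\notin VI(C,A)$.

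Let $\xi_0$ be the zero of $F$. Every $u=(\xi_0,-R)$ with $R\ge1$ is a solution, and $\|\Phi x-u\|>\|x-u\|$ for large $R$.

**Step 5.** *Assertions (b) and (c) hold.*

Take $x$ and $u$ from Step 4, or from Step 3 with $u=0$. Put $x_0=x$ and define
$$Sz=u+\min\Big\{1,\frac{\|z-u\|}{\max(\|x-u\|,\|\Phi x-u\|)}\Big\}(x-u),\qquad f\equiv x.$$
Then $S:C\to C$ is nonexpansive and $Su=u$. In case (b) we have $S\Phi x=x$, so the sequence is constant.

In case (c), take $\alpha_n=0$, $\beta_n=1/2$ and $\gamma<1/4$. The mappings $\Phi$ and $\varrho$ are positively homogeneous. With $\vartheta=\min(1,\|\Phi x\|/\|x\|)$, this gives
$$x_n=\Big(\frac{1+\vartheta}2\Big)^nx.$$
By (3.23), $\vartheta^2\ge1-\gamma/\|x\|^2$. For $n=\lfloor\|x\|^2/(2\gamma)\rfloor$ we therefore have
$$\min_{m<n}\varrho(x_m)^2\ge\tfrac14\vartheta^{2n}\ge\tfrac18.$$
The bound (3.21) would force $K^2\ge1/(32\gamma)$, and $\gamma$ is arbitrarily small. ∎

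## 4. Applications

For small steps, the condition $\mu_n\to1$ can be removed from Theorem 1.1.

**Theorem 4.1.** *There is an absolute constant $\varepsilon_0>0$ such that the conclusion of Theorem 1.1 holds for every sequence $\{\mu_n\}\subset[0,1]$, provided that $\inf\lambda_n>0$ and $\lambda_nk\le\varepsilon_0$.*

*Proof.* Put $\gamma=1/(2-\mu_n)\in[1/2,1]$. With step size $\lambda_n/\gamma$, formula (1.1) is a tableau with stages $x_n,y_n,t_n$, nodes $(0,\gamma,1)$ and weights $(0,\gamma,1-\gamma)$. Its entries lie in $[0,1]$, and its index is $M=\gamma(1-\gamma)\le1/4$.

Thus (3.22) holds uniformly in $n$. By Lemma 2.2, it also controls the residual $\varrho$ for the fixed step $\inf\lambda_n$. Step 2 of the proof of Theorem 3.2 then applies. ∎

The next result covers the extragradient, Popov, forward-reflected-backward [12] and reflected methods with a free extrapolation parameter. The usual methods have $c=1$.

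**Theorem 4.2.** *Let $c>0$, and consider any of the iterations*
$$\begin{aligned}
&y_n=P_C(x_n-c\lambda Ax_n), &&x_{n+1}=P_C(x_n-\lambda Ay_n);\\
&y_n=P_C(x_n-c\lambda Ay_{n-1}), &&x_{n+1}=P_C(x_n-\lambda Ay_n);\\
&y_n=x_n, &&x_{n+1}=P_C\big(x_n-\lambda(1+c)Ay_n+\lambda cAy_{n-1}\big);\\
&y_n=x_n+c(x_n-x_{n-1}), &&x_{n+1}=P_C(x_n-\lambda Ay_n).
\end{aligned}$$
*The conclusions of Theorem 3.1(a) hold for all monotone Lipschitz $A:H\to H$ and sufficiently small $\lambda k$ if and only if $c>1/2$.*

*Proof.* Each scheme has nonnegative weights and $\theta=c$. ∎

**Theorem 4.3.** *Let an irreducible tableau satisfy $\sum b_ic_i=1/2$ and $\sum b_ic_i^2=1/3$, as every Runge–Kutta method of order at least three does. Then the failure in Theorem 3.2(b) occurs.*

*Proof.* We may assume that all $b_i\ge0$ and $M<\infty$. The choice $r_j=\gamma_j$ in (1.4) has the value $\sum b_i\max(1-c_i,0)\ge1/2$. This inequality is strict if a node larger than $1$ has positive weight.

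Otherwise take $r_j=\gamma_j+\tau\gamma_j(1-\gamma_j)$, which is admissible for $0\le\tau\le1$. The derivative of the objective at $\tau=0$ is
$$\sum_jm_j(1-\gamma_j)(\gamma_{j+1}-\gamma_j)-\sum_ib_ic_i(1-c_i)>\sum_ib_i\Big(\frac{(1-c_i)^2}2-c_i(1-c_i)\Big)=0.$$
In both cases $M>1/2$. ∎

**Example 4.4.** The two criteria differ arbitrarily close to Korpelevich's step. For $0<\beta<1/2$ let
$$y=P_C(x-\lambda Ax),\qquad \Phi x=P_C\big(x-\lambda\beta Ax-\lambda(1-\beta)Ay\big).$$
Here $\theta=1-\beta>1/2$, so Theorem 3.1(a) applies to $x_{n+1}=\Phi x_n$. But $M=\infty$, so (1.2) can stall however small $\beta$ and $\lambda k$ are.

**Example 4.5.** On the threshold $\theta=1/2$, a projection can destroy convergence. Take the third-order method of Shu and Osher [18], with $a_{21}=1$, $a_{31}=a_{32}=1/4$ and $b=(1/6,1/6,2/3)$. Let $\lambda Az=-i\omega z$ on $\mathbb C$, with $\omega>0$ small.

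For $C=\mathbb C$, each step multiplies $|x|^2$ by $1-\omega^4/12+\omega^6/36<1$. For the unit disc and $x=1$, the stages are
$$y^2=1+i\omega-\tfrac12\omega^2-\tfrac i2\omega^3+O(\omega^4),\qquad y^3=1+\tfrac i2\omega-\tfrac14\omega^2-\tfrac i8\omega^3+O(\omega^4).$$
The argument of the last projection is $1+i\omega-\frac12\omega^2-\frac i4\omega^3+\frac16\omega^4+O(\omega^5)$. Its squared modulus is $1+\omega^4/12+O(\omega^5)>1$. By rotational symmetry the orbit stays on the unit circle, although the only solution is $0$.

**Remark 4.1.** We have not optimized $\varepsilon_0$, and for the classical methods the results cited in Section 1 allow explicit step sizes. On the thresholds $\theta=1/2$ and $M=1/2$, our theorems exclude the uniform rate but do not decide convergence for every method. For schemes with a negative weight, Theorem 3.1 asserts neither weak convergence nor a rate on unbounded sets.
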